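# On the message dimension of optimal equilibrium selection in linearly coupled aggregative games

Claude

*Autonomous unpublished manuscript*

***Abstract*— Semi-decentralized algorithms for optimal equilibrium selection use messages of about the same size as equilibrium seeking algorithms, but rely on a vanishing step size. We show that an exact time-invariant replacement needs quadratically larger messages. We study monotone aggregative games with a separable selection function and $d$ coupling quantities, namely shared constraints and congested resources. Under a rank condition on the coupling and a continuity condition on the messages, a steady state that guarantees exact optimality requires $(d+1)(d+2)/2$ real numbers per agent in the worst case, and this count is attained. The corresponding count is $2d$ for equilibrium seeking, and $3d$ suffices for any positive optimality tolerance. For all monotone games with symmetric linear coupling and strategies in $\mathbb R^n$, we show that the worst-case count is of order $n^2$.**

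## I. Introduction

In an aggregative game, an agent is affected by its competitors only through a few quantities, such as the total load on shared resources. A variational generalized Nash equilibrium (v-GNE) can therefore be sustained with little communication: each agent reports its load, and an aggregator announces prices. The preconditioned proximal point (PPP) method [2] has this structure. It is time-invariant, and its fixed points are exactly the equilibria.

Benenati, Ananduta, and Grammatico [1] ask for the v-GNE that minimizes a convex selection function, and append a gradient step to the PPP iteration. For separable selection functions, their algorithm needs no additional communication [1, Remarks 1–2]. Its step size must vanish, however, as must the corresponding weights in [3], [4]. The experiments in [1, Sec. IV] attribute a slower approach to equilibrium to the decay of this step. Constant parameters are known to give exact selection over affine fixed-point sets [5] and under a multiplier condition [6]. It is natural to ask whether a few additional signals, such as a second price, would do so in general.

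The complexity results that we know of do not answer this question. The works [7], [8] give convergence rates for approximate selection. The impossibility result in [9] concerns zero-respecting first-order methods, so it does not apply to agents that can perform arbitrary computations on their own data.

We answer the question in the negative, and determine how large the messages must be. For the aggregative games of Section III-A, with $d$ coupling quantities, Theorem 1 gives the following exact values.

| Guarantee at a steady state | Real numbers per agent |
|---|---|
| Some v-GNE | $2d$ |
| Optimal v-GNE, quadratic costs on polytopes | $3d$ |
| Optimal v-GNE, convex costs | $(d+1)(d+2)/2$ |

The last bound already holds for the minimum-norm equilibrium of a two-agent game with smooth costs and box constraints. Theorem 2 then shows that quadratic size suffices throughout the setting of [1], provided that the aggregator knows the coupling matrices and the selection function. These results concern exact steady states. They are not bounds on convergence rates, and the protocols that attain them verify a solution without computing it.

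Our model, and the method of exchanging agents between instances, come from Hurwicz [10] and Mount and Reiter [11]. They showed that prices and allocations form a minimal message space for efficiency in classical convex economies, and the value $2d$ is a version of their result. Larger messages are known to be needed for nonconvex or combinatorial allocation [12], [13], and for price dynamics that converge in general economies [14]. Here the problem is convex and no stability is required. Lexicographic separation [15], facial reduction [16], and hierarchic prices [17] are also known. Our contributions are the proof that a full hierarchy of prices cannot be compressed, the exact count, and the extension to games in which the signals received by the agents vary over the equilibrium set.

*Notation:* Bold symbols stack the variables of all agents, and $M^\dagger$ is the pseudoinverse of $M$. We write $v\ge_{\rm lex}0$ if $v=0$ or its first nonzero entry is positive. Such vectors form a convex cone. The set $\operatorname{cone}(S)$ consists of the nonnegative multiples of points of $S$. Cones contain the origin and need not be convex. The indicator function of $S$ is $\iota_S$.

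*Semialgebraic sets:* We use three standard facts [18].

- (F1) A set defined by a first-order formula in semialgebraic sets is semialgebraic.
- (F2) A semialgebraic set-valued map with nonempty values on a nonempty open set has a selection that is continuous on some nonempty open subset.
- (F3) A semialgebraic set of dimension at most $D$, with $D\ge1$, admits a semialgebraic injection into $\mathbb R^D$. This follows from cell decomposition.

## II. Equilibrium selection and semi-decentralized protocols

There are $N\ge2$ agents. Agent $i$ chooses $x_i\in\mathcal X_i\subset\mathbb R^n$ and pays

$$J_i(\boldsymbol x)=\ell_i(x_i)+\textstyle\sum_{j\ne i}\langle C_{ij}x_j,x_i\rangle .$$

The agents share the $m\ge0$ constraints $\boldsymbol A\boldsymbol x:=\sum_iA_ix_i\le b$. Let $\boldsymbol C$ have off-diagonal blocks $C_{ij}$ and zero diagonal blocks. We work in the setting of [1], in the following form.

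**Assumption 1.** *Each $\ell_i:\mathbb R^n\to\mathbb R$ is convex, each $\mathcal X_i$ is compact and convex, and $\boldsymbol A\boldsymbol x<b$ for some $\boldsymbol x\in\prod_i\mathcal X_i$.*

**Assumption 2.** *The matrix $\boldsymbol C$ is symmetric and the game is monotone, that is, $P(\boldsymbol x):=\sum_i\ell_i(x_i)+\frac12\langle\boldsymbol x,\boldsymbol C\boldsymbol x\rangle$ is convex.*

**Assumption 3.** *The selection function $\phi$ of $\boldsymbol\omega=(\boldsymbol x,\lambda)$ is convex and differentiable.*

Let $s_i:=(\boldsymbol C\boldsymbol x)_i+A_i^\top\lambda$. A profile $\boldsymbol x$ is a v-GNE with multiplier $\lambda$ if

$$x_i\in\operatorname*{argmin}_{v\in\mathcal X_i}\ \ell_i(v)+\langle s_i,v\rangle\quad\forall i,\qquad 0\le\lambda\perp b-\boldsymbol A\boldsymbol x\ge0. \tag{1}$$

These are the optimality conditions for minimizing $P$ over the feasible set. Their solutions thus form a nonempty, compact, convex product $\mathcal X^\star\times\Lambda^\star$ [19, Secs. 28–29]. The *seeking problem* is to solve (1), and the *selection problem* is

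$$\min\{\phi(\boldsymbol\omega)\mid\boldsymbol\omega\in\mathcal X^\star\times\Lambda^\star\}. \tag{2}$$

The data $\boldsymbol C,\boldsymbol A,b$ are fixed and public, while $\ell_i$ and $\mathcal X_i$ are private to agent $i$. We specify below who knows $\phi$.

**Definition 1.** *A protocol of dimension $D$ consists of one test for each agent and one for the aggregator, each depending only on the data known to that party. Agent $i$ tests a pair $(x_i,w_i)$, where $w_i\in\mathbb R^D$ is the message on its link. The aggregator tests $(\lambda,w_1,\dots,w_N)$. A steady state is a triple $(\boldsymbol x,\lambda,\boldsymbol w)$ that passes all tests. The protocol solves a class of problems if every problem in the class has a steady state, and $(\boldsymbol x,\lambda)$ is a solution at every steady state.*

Without a further condition, one real number could encode all the data of an agent. We exclude this by a weak form of the continuity requirement in [11].

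**Definition 2.** *A protocol is regular if, for every family of problems in its class whose data depend semialgebraically on a parameter in a nonempty open set $\Theta\subseteq\mathbb R^k$, steady states can be chosen so that $\boldsymbol w$ is continuous on some nonempty open subset of $\Theta$.*

By (F1)–(F2), a protocol that solves its class is regular whenever its tests are first-order formulas in the data.

**Remark 1.** *Every time-invariant semi-decentralized algorithm defines a protocol. Let $w_i$ list everything that crosses link $i$, in either direction, during one iteration. A party accepts if it has an internal state that is consistent with its variable and these messages, and that the iteration leaves unchanged. The steady states are then the fixed points of the algorithm. If fixed points exist, regularity is automatic for finite-dimensional iterations built from proximal steps, projections, gradients, arithmetic, and comparisons.*

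## III. Minimal message dimension

### A. Aggregative games with separable selection

We first treat the case addressed in [1, Remarks 1–2], with a form of monotonicity that each agent can check alone.

**Assumption 4.** *There is $B\in\mathbb R^{p\times n}$, $p\ge0$, such that $C_{ij}=B^\top B$ for all $i\ne j$, and each $f_i:=\ell_i-\frac12\|B\,\cdot\|^2$ is convex. Moreover, $\phi(\boldsymbol\omega)=\sum_i\phi_i(x_i)$, where $\phi_i$ is convex, differentiable, and private to agent $i$.*

Then $P(\boldsymbol x)=\sum_if_i(x_i)+\frac12\|B\sum_ix_i\|^2$, so Assumptions 2 and 3 hold. Put

$$d:=m+p\ge1,\qquad M_i:=\operatorname{col}(A_i,B)\in\mathbb R^{d\times n}.$$

For a *price* $q=(\lambda,\pi)\in\mathbb R^m_{\ge0}\times\mathbb R^p$, define the responses and the admissible total loads by

$$\mathcal B_i(q):=\operatorname*{argmin}_{v\in\mathcal X_i}\ f_i(v)+\langle q,M_iv\rangle,\qquad \mathcal Y(q):=\{(a,\pi)\mid a\le b,\ \langle\lambda,a-b\rangle=0\}.$$

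Condition (1) says that, for some $\pi$,

$$x_i\in\mathcal B_i(q)\quad\forall i,\qquad \textstyle\sum_iM_ix_i\in\mathcal Y(q). \tag{3}$$

A *hierarchy* is a map $W:\mathbb R^d\times\mathbb R\to\mathbb R^{r+1}$ of the form

$$W(u,c)=\big(\langle\nu^1,u\rangle,\dots,\langle\nu^r,u\rangle,\ c+\langle\mu,u\rangle\big),$$

where $0\le r\le d$, the vectors $\nu^j$ are orthonormal, and $\mu$ is orthogonal to them. The case $r=0$ is an ordinary second price.

---

**Protocol 1** Verification of an optimal v-GNE

**Messages.** Agent $i$ reports $y_i\in\mathbb R^d$. The aggregator broadcasts a price $q=(\lambda,\pi)$ and a hierarchy $W$.

1) Agent $i$ checks that $x_i\in\mathcal B_i(q)$, that $y_i=M_ix_i$, and that
$$W\big(M_i(v-x_i),\ \phi_i(v)-\phi_i(x_i)\big)\ge_{\rm lex}0\quad\forall v\in\mathcal B_i(q). \tag{4}$$
2) The aggregator checks that $\bar y:=\sum_iy_i\in\mathcal Y(q)$ and that
$$W(\bar y-y,0)\ge_{\rm lex}0\quad\forall y\in\mathcal Y(q). \tag{5}$$

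---

Our main result is that no regular protocol saves even one number over Protocol 1.

**Theorem 1.** *Fix public data such that $n>d$ and $M_1,M_2$ have rank $d$. On the class of problems satisfying Assumptions 1 and 4, the least dimension of a regular protocol is:*

*(i) $2d$ for seeking;*

*(ii) $3d$ for selection, if the class is restricted to quadratic $\ell_i$ and polytopes $\mathcal X_i$;*

*(iii) $D^\star:=(d+1)(d+2)/2$ for selection.*

*The upper bounds need no condition on $n$ or on the ranks. The lower bound in (iii) holds even if $\phi=\frac12\|\boldsymbol x\|^2$, the sets $\mathcal X_i$ are publicly known boxes, and the $\ell_i$ have Lipschitz gradients.*

Remark 1 turns this into a statement about algorithms.

**Corollary 1.** *In the setting of Theorem 1(iii), consider a regular time-invariant semi-decentralized algorithm. If it has a fixed point for every problem, and all its fixed points are optimal, then it exchanges at least $(d+1)(d+2)/2$ numbers per iteration with some agent.*

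For $n=d+1$, the algorithm in [1] exchanges $O(d)$ numbers per agent. Thus no fixed number of auxiliary prices, inertial terms, or extra communication rounds makes it both exact and time-invariant for all $d$. The corollary does not restrict methods without fixed points, such as those with vanishing steps or diverging multipliers. It also depends on exactness.

**Proposition 1.** *Under Assumptions 1 and 4, for every $\delta>0$, a regular protocol of dimension $3d$ solves the problem of finding a solution of (1) whose value is within $\delta$ of the minimum in (2).*

**Remark 2.** *The condition $n>d$ affects (iii) by at most one. If $n=d$ and $M_1,M_2$ are invertible, for example if $A_i=I$ and $p=0$, then at least $D^\star-1$ numbers are needed (Appendix D).*

### B. Derivation of the bounds

The upper bounds follow from two lemmas. The second is a form of lexicographic separation [15], [16].

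**Lemma 1.** *Let Assumptions 1 and 4 hold. If (3) has a solution for a price $q$, then its solution set for that price is $\mathcal X^\star$.*

**Lemma 2.** *Let $S\subseteq\mathbb R^d\times\mathbb R$ be convex, contain the origin, and contain no point $(0,c)$ with $c<0$. Then $W\ge_{\rm lex}0$ on $S$ for some hierarchy $W$.*

For the lower bound, we construct games in which every coefficient of the hierarchy matters. Define a Minkowski sum of balls of decreasing dimension,

$$\mathcal K:=\sum_{j=1}^d\{v\in\mathbb R^d\mid v_1=\dots=v_{j-1}=0,\ \|v\|^2\le v_j\}.$$

It is compact, convex, and semialgebraic. Each ball is lexicographically nonnegative. Conversely, if the first nonzero entry of $v$ is $v_j>0$, then $tv$ lies in the $j$-th ball for small $t>0$. Hence

$$\operatorname{cone}(\mathcal K)=\{v\mid v\ge_{\rm lex}0\}. \tag{6}$$

Let the parameter $\theta$ consist of $y\in\mathbb R^d$, a price $q=(\lambda,\pi)$, numbers $\vartheta_{jl}$ for $1\le j<l\le d$, and a number $\vartheta_0$. There are $2d+d(d-1)/2+1=D^\star$ entries, and we let $\theta$ range over $\Theta=(0,1)^{D^\star}$. Define

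$$W_\theta(u,c):=\operatorname{col}\Big(\big\{u_j+\textstyle\sum_{l>j}\vartheta_{jl}u_l\big\}_{j<d},\ c+\vartheta_0u_d\Big).$$

Fix unit vectors $k_i\in\ker M_i$ for $i=1,2$, and put

$$\bar x_1^\theta:=M_1^\dagger y+k_1,\qquad \bar x_2^\theta:=M_2^\dagger(\operatorname{col}(b,\pi)-y)+k_2,\qquad T_i^\theta e:=(M_ie,\langle\bar x_i^\theta,e\rangle).$$

The map $T_i^\theta$ is onto $\mathbb R^{d+1}$, because $M_i$ is onto and $T_i^\theta k_i=(0,1)$. The costs of agents $i=1,2$ are specified by

$$E_i^\theta:=\bar x_i^\theta+\{e\mid W_\theta T_i^\theta e\in\mathcal K\},\qquad f_i^\theta(v):=\tfrac12\operatorname{dist}(v,E_i^\theta)^2-\langle q,M_iv\rangle. \tag{7}$$

Each $f_i^\theta$ is convex and has a $1$-Lipschitz gradient. Let $\mathcal X_1=\mathcal X_2$ be a cube containing all the points $\bar x_i^\theta$ in its interior. For $i\ge3$, set $\mathcal X_i=\{0\}$ and $f_i=0$. Since $A_1$ is onto, a small change of $\bar x_1^\theta$ gives a strictly feasible profile.

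Let $\mathcal G(\theta,\theta')$ be the game in which agent 1 has $f_1^\theta$ and agent 2 has $f_2^{\theta'}$, with $\phi=\frac12\|\boldsymbol x\|^2$. All these games satisfy Assumptions 1 and 4.

**Lemma 3.** *The profile $(\bar x_1^\theta,\bar x_2^{\theta'},0,\dots,0)$ is the minimum-norm v-GNE of $\mathcal G(\theta,\theta')$ if and only if $\theta=\theta'$.*

A steady state must therefore establish that two agents agree on $D^\star$ real parameters.

### C. General linearly coupled games

Lemma 1 has no direct analogue under Assumptions 1–3 alone. For example, if $P=\frac12(x_1-x_2)^2$, then the aggregate changes along the equilibrium set. An agent must then account for its responses to a range of signals, and the graph of these responses is generally nonconvex. Nonconvexity can rule out finite-dimensional messages altogether [12]. Monotonicity prevents this here.

**Theorem 2.** *Suppose that the aggregator knows $\phi$. For all public data, a regular protocol of dimension $(5n^2+n)/2$ solves every selection problem satisfying Assumptions 1–3. For each $n\ge2$, there are public data for which every such protocol has dimension at least $n(n+1)/2$.*

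The upper bound does not depend on $N$ or $m$, and $\phi$ may be nonseparable and depend on $\lambda$. By comparison, the $2n$ numbers $(x_i,s_i)$ suffice for seeking.

In the protocol, each agent confirms an outer approximation of a private cone. An ordered orthonormal basis of $\mathbb R^k$ divides the nonzero vectors into $2k$ cells, according to the index and sign of the first nonzero coordinate. A *flag set* is the union of the origin and some of these cells. It is described by an orthogonal matrix and a finite label, hence by a point in a semialgebraic set of dimension $k(k-1)/2$.

Let $\Pi$ be a convex cone in a Euclidean space, let $R_i$ be linear maps from that space to $\mathbb R^k$, and let $S_i\subseteq\mathbb R^k$ be cones. For subspaces $V_i\subseteq\mathbb R^k$, write

$$\Pi_V:=\{e\in\Pi\mid R_ie\in V_i\ \forall i\},\qquad Q_i:=\operatorname{conv}(S_i\cap V_i).$$

We call $(V_i)_i$ *reduced* if two conditions hold: $R_i\Pi_V$ spans $V_i$ for every $i$, and some $e^\circ\in\Pi_V$ has every $R_ie^\circ$ in the interior of $Q_i$ relative to $V_i$.

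**Lemma 4.** *Let $a$ be a vector such that, for every reduced family, $\langle a,e\rangle\ge0$ on $\{e\in\Pi\mid R_ie\in Q_i\ \forall i\}$. Then there are flag sets $H_i\supseteq S_i$ such that*

$$e\in\Pi,\quad R_ie\in H_i\ \ \forall i\quad\Longrightarrow\quad\langle a,e\rangle\ge0. \tag{8}$$

To apply the lemma, fix a solution $(\bar{\boldsymbol x},\bar\lambda)$ of (1), with signals $\bar s_i$. Agent $i$ knows the nonnegative convex function

$$h_i(v):=\ell_i(\bar x_i+v)-\ell_i(\bar x_i)+\langle\bar s_i,v\rangle+\iota_{\mathcal X_i}(\bar x_i+v).$$

For $z=(v,v^*)\in\mathbb R^{2n}$, put $\kappa(z):=\langle v,v^*\rangle$. Let $S_i$ be the cone of all $z$ such that $h_i(tv)=t^2\kappa(z)/2$ for all small $t\ge0$ and

$$\Phi_{i,z}(y,t):=h_i(y)-t\langle v^*,y\rangle+t^2\kappa(z)/2$$

is convex on $\mathbb R^n\times\mathbb R$. Finally, set

$$R_i\boldsymbol e:=(e_i,-(\boldsymbol C\boldsymbol e)_i),\qquad \Pi:=\operatorname{cone}\{\boldsymbol e\mid\boldsymbol A(\bar{\boldsymbol x}+\boldsymbol e)\le b,\ \langle\bar\lambda,\boldsymbol A\boldsymbol e\rangle=0\}.$$

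The next lemma shows that, after reduction, taking convex hulls creates no false equilibrium directions.

**Lemma 5.** *Let Assumptions 1 and 2 hold, and put $\mathcal D:=\operatorname{cone}(\mathcal X^\star-\bar{\boldsymbol x})$.*

*(i) If $\boldsymbol e\in\mathcal D$, then $\boldsymbol e\in\Pi$ and $R_i\boldsymbol e\in S_i$ for all $i$.*

*(ii) If $(V_i)_i$ is reduced, $\boldsymbol e\in\Pi$, and $R_i\boldsymbol e\in Q_i$ for all $i$, then $\boldsymbol e\in\mathcal D$.*

## IV. Illustrative example

Let two agents share three resources, with $A_i=I_3$, $b=0$, $p=0$, $\mathcal X_i=[-5,5]^3$, and $\phi=\frac12\|\boldsymbol x\|^2$. Put $\bar x_1=-\bar x_2=(0,0,1)$. Agent $i$ has one private number $\alpha_i$, and its cost is

$$\ell_i(v)=\tfrac12\operatorname{dist}(v,E_i)^2-\langle\mathbf 1,v\rangle,\qquad E_i=\bar x_i+\{e\mid(e_1,\ e_2+\alpha_ie_3,\ e_3)\in\mathcal K\}.$$

For all $\alpha_1,\alpha_2$, the profile $\bar{\boldsymbol x}$ is a v-GNE with multiplier $\mathbf 1$. If $\alpha_1=\alpha_2$, it is the only v-GNE, because $\mathcal K\cap-\mathcal K=\{0\}$. If $\alpha_1<\alpha_2$, take $e=(0,(\alpha_1+\alpha_2)/2,-1)$. By (6), the profile $(\bar x_1+te,\bar x_2-te)$ is a v-GNE for small $t>0$, and $\phi$ has derivative $-2$ along it. The optimality of $\bar{\boldsymbol x}$ thus depends on how $\alpha_1$ compares with $\alpha_2$.

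These numbers do not appear in the second-order expansion of the costs at $\bar{\boldsymbol x}$, since the tangent cone of $E_i$ at $\bar x_i$ is always $\{e\mid e_1\ge0\}$. A second price $\mu$ cannot certify optimality either. It would require both $\bar x_1+\mu$ and $\bar x_2+\mu$ to be multiples of $(1,0,0)$, whereas their difference is $(0,0,2)$. Protocol 1 transmits the common value of $\alpha_1$ and $\alpha_2$ in the second level of its hierarchy.

## V. Conclusion

In linearly coupled monotone games, messages of linear size sustain an equilibrium, while regular protocols for exact optimal selection need quadratic size in the worst case. For aggregative games, we have determined this size exactly. Consequently, a regular algorithm with messages as small as those in [1] cannot have only optimal fixed points, and at least one, on every problem. We leave open the exact constant in Theorem 2, and whether a convergent time-invariant iteration can attain the dimension in Theorem 1(iii).

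## Appendix

### A. Proof of Lemma 1

Every solution of (3) is a v-GNE. Conversely, $B\sum_ix_i$ is constant on $\mathcal X^\star$, since otherwise the midpoint of two minimizers would have a smaller value of $P$. This constant is $\pi$. Also, $\lambda\in\Lambda^\star$ is a multiplier for every point of $\mathcal X^\star$. Hence every such point satisfies (3). ∎

### B. Proof of Lemma 2

We use induction on $d$, the case $d=0$ being immediate. Separating $S$ from $\{0\}\times(-\infty,0)$ gives $(\nu,\gamma)\ne0$ with $\gamma\ge0$ and $\langle\nu,u\rangle+\gamma c\ge0$ on $S$. If $\gamma>0$, take $r=0$ and $\mu=\nu/\gamma$. Otherwise, take $\nu^1=\nu/\|\nu\|$, followed by a hierarchy for $S\cap(\nu^\perp\times\mathbb R)$. ∎

### C. Proof of Lemma 3

Denote the profile by $\bar{\boldsymbol x}$, and suppose that it is a v-GNE with price $q''$. Its first two components are interior, and

$$\nabla f_1^\theta(\bar x_1)=-M_1^\top q,\qquad\nabla f_2^{\theta'}(\bar x_2)=-M_2^\top q'.$$

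The rank condition gives $q=q''=q'$. Since $\lambda>0$, we have $\mathcal Y(q)=\{\operatorname{col}(b,\pi)\}$, so (3) gives $y=y'$.

We may therefore assume $(y,q)=(y',q')$, and write $T_i$ for $T_i^\theta=T_i^{\theta'}$. Then $\bar{\boldsymbol x}$ solves (3). By Lemma 1, a point $\bar{\boldsymbol x}+\boldsymbol e\in\prod_i\mathcal X_i$ is a v-GNE exactly when

$$M_1e_1+M_2e_2=0,\qquad W_\theta T_1e_1\in\mathcal K,\qquad W_{\theta'}T_2e_2\in\mathcal K. \tag{9}$$

If $\theta=\theta'$, adding the last two vectors in (9) yields $(0,\dots,0,\langle\bar{\boldsymbol x},\boldsymbol e\rangle)\ge_{\rm lex}0$. Thus $\langle\bar{\boldsymbol x},\boldsymbol e\rangle\ge0$, and $\bar{\boldsymbol x}$ has minimum norm.

If $\theta\ne\theta'$, let $j$ be the first row in which $W_\theta$ and $W_{\theta'}$ differ. We find $u,c,c'$ with

$$W_\theta(u,c)\ge_{\rm lex}0,\qquad W_{\theta'}(-u,c')\ge_{\rm lex}0,\qquad c+c'<0. \tag{10}$$

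*Case $j<d$.* Choose $u_{j+1},\dots,u_d$ with $\sum_{l>j}(\vartheta_{jl}-\vartheta'_{jl})u_l=2$. Choose $u_j$ so that row $j$ of $W_\theta$ takes the value $1$. Then choose $u_{j-1},\dots,u_1$ so that the earlier rows vanish. Both vectors in (10) have first nonzero entry $1$, and we take $c=c'=-1$.

*Case $j=d$.* Put $u_d=\vartheta_0-\vartheta_0'$, and choose the other entries so that the first $d-1$ rows vanish. With $c=-\vartheta_0u_d$ and $c'=\vartheta_0'u_d$, both vectors in (10) are zero, and $c+c'=-u_d^2<0$.

By surjectivity, choose $e_1,e_2$ with $T_1e_1=(u,c)$ and $T_2e_2=(-u,c')$, and set $e_i=0$ for $i\ge3$. By (6) and (9), $\bar{\boldsymbol x}+t\boldsymbol e$ is a v-GNE for small $t>0$. Its norm is smaller than that of $\bar{\boldsymbol x}$, because $\langle\bar{\boldsymbol x},\boldsymbol e\rangle=c+c'<0$. ∎

### D. Proof of Theorem 1, Proposition 1, and Remark 2

*Upper bounds.* At a steady state of Protocol 1, condition (3) holds. Let $\boldsymbol x'$ be any v-GNE. By Lemma 1, we may take $v=x_i'$ in (4) and $y=\sum_iM_ix_i'$ in (5). Summing gives $W(0,\phi(\boldsymbol x')-\phi(\boldsymbol x))\ge_{\rm lex}0$, so $\boldsymbol x$ is optimal.

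Conversely, let $\boldsymbol x$ be optimal with price $q$. Let $S$ be the Minkowski sum of the convex sets

$$(\bar y-\mathcal Y(q))\times\{0\}\quad\text{and}\quad\{(M_i(v-x_i),c)\mid v\in\mathcal B_i(q),\ c\ge\phi_i(v)-\phi_i(x_i)\},\quad i=1,\dots,N.$$

Each summand contains the origin, so each is contained in $S$. By optimality, $S$ has no point $(0,c)$ with $c<0$. Lemma 2 therefore supplies a hierarchy satisfying (4)–(5).

With $k=d-r$, the hierarchies with $r$ vectors $\nu^j$ form a semialgebraic set of dimension

$$\sum_{j=1}^r(d-j)+k=\frac{d(d-1)}2+\frac{k(3-k)}2\le\frac{d(d-1)}2+1.$$

Adding $2d$ for $(y_i,q)$ and applying (F3) gives dimension $D^\star$.

For (i), omit $W$ and the tests (4)–(5). For (ii), the sets $\mathcal B_i(q)$ are solution sets of convex quadratic programs, hence polytopes. Minimizing $\phi$ over $x_i\in\mathcal B_i(q)$ and $y\in\mathcal Y(q)$, subject to $\sum_iM_ix_i=y$, then involves only affine constraints. The last constraint has a Lagrange multiplier $\mu$, so $r=0$ suffices and the dimension is $3d$. All tests are first-order formulas, so these protocols are regular.

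*Lower bounds.* The family $\mathcal G(\theta,\theta)$ is semialgebraic. Choose steady states whose message $w_1(\theta)$ is continuous on a nonempty open subset of $\Theta$. The minimum-norm v-GNE is unique, so by Lemma 3 the strategies of agents 1 and 2 in these states are $\bar x_1^\theta$ and $\bar x_2^\theta$.

Suppose that $w_1(\theta)=w_1(\theta')$. Take the strategy of agent 1 from the state for $\theta$, and all other variables from the state for $\theta'$. Every test in $\mathcal G(\theta,\theta')$ is passed, so Lemma 3 gives $\theta=\theta'$. Thus $w_1$ is a continuous injection from an open subset of $\mathbb R^{D^\star}$ into $\mathbb R^D$. Invariance of domain implies $D\ge D^\star$.

For (i), use only the parameters $(y,q)$ and put $E_i^\theta=\{\bar x_i^\theta\}$ in (7). The v-GNE of $\mathcal G(\theta,\theta)$ is then unique, and the first paragraph of Appendix C gives injectivity.

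For (ii), use the parameters $(y,q,\mu)\in(0,1)^{3d}$ and the hyperplanes

$$E_i^\theta=\bar x_i^\theta+\{e\mid\langle\bar x_i^\theta,e\rangle+\langle\mu,M_ie\rangle=0\},$$

which make the costs quadratic. As in Appendix C, we may assume $(y,q)=(y',q')$. If $\mu=\mu'$, every equilibrium direction satisfies $\langle\bar{\boldsymbol x},\boldsymbol e\rangle=0$, so $\bar{\boldsymbol x}$ has minimum norm. Otherwise, $u=\mu-\mu'$, $c=-\langle\mu,u\rangle$, and $c'=\langle\mu',u\rangle$ lift to an equilibrium direction with $c+c'=-\|u\|^2<0$. Injectivity follows as before.

*Proposition 1.* The set $S$ above is the sum of a compact set and a polyhedron, so it is closed. Put $\delta'=\delta/(N+1)$ and separate $(0,-\delta')$ strictly from $S$. Since $0\in S$, the coefficient of $c$ is positive. Hence $c+\langle\mu,u\rangle\ge-\delta'$ on $S$ for some $\mu$. Use Protocol 1 with $r=0$ and right-hand sides $-\delta'$ in (4)–(5). A steady state exists, and summing the $N+1$ tests bounds the suboptimality by $\delta$.

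*Remark 2.* Take $k_i=0$, drop $\vartheta_0$, and replace $W_\theta T_i^\theta$ in (7) by $UM_i$, where $U$ is unit upper triangular with entries $\vartheta_{jl}$. Since $\mathcal K\cap-\mathcal K=\{0\}$, the game $\mathcal G(\theta,\theta)$ has a unique v-GNE. Put

$$g(u):=\langle\bar x_1,M_1^{-1}u\rangle-\langle\bar x_2,M_2^{-1}u\rangle.$$

For $u\ne0$, this is a nonconstant affine function of $y$. We can therefore restrict $\theta$ to the nonempty open set on which $g$ is nonzero at the last column of $U^{-1}$.

Equal messages again force $(y,q)=(y',q')$, and they make $\bar{\boldsymbol x}$ optimal in both $\mathcal G(\theta,\theta')$ and $\mathcal G(\theta',\theta)$. Suppose that $U$ and $U'$ first differ in row $j$, and let $V$ be the kernel of their first $j-1$ rows. The vectors $u\in V$ with $(Uu)_j>0>(U'u)_j$ form a nonempty open subset of $V$. For each of them, $(M_1^{-1}u,-M_2^{-1}u)$ is an equilibrium direction in the first game, and its negative is one in the second. Hence $g=0$ on $V$. This is a contradiction, because $V$ contains the last column of $U^{-1}$. The message is thus injective in $D^\star-1$ parameters. ∎

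### E. Proof of Lemma 4

We maintain subspaces $V_i$ and sets $H_i^\circ$, disjoint from $V_i$, with two properties:

- $S_i\subseteq H_i^\circ\cup V_i$ for all $i$;
- if $e\in\Pi$ and $R_ie\in H_i^\circ\cup V_i$ for all $i$, then $e\in\Pi_V$.

Start from $V_i=\mathbb R^k$ and $H_i^\circ=\varnothing$. While the family is not reduced, apply the first available step below.

1) If some $Q_i$ lies in a hyperplane of $V_i$, replace $V_i$ by that hyperplane.

2) If some $R_i\Pi_V$ lies in a hyperplane of $V_i$, add the two open halves of $V_i$ that it bounds to $H_i^\circ$, and replace $V_i$ by that hyperplane.

3) Otherwise, the interior of $\prod_iQ_i$ in $\prod_iV_i$ is nonempty and misses the image of $\Pi_V$. Separation gives vectors $\nu_i\in V_i$, not all zero, with $\langle\nu_i,\cdot\rangle\ge0$ on $Q_i$ and $\sum_i\langle\nu_i,R_ie\rangle\le0$ on $\Pi_V$. For each $\nu_i\ne0$, add $\{z\in V_i\mid\langle\nu_i,z\rangle>0\}$ to $H_i^\circ$, and replace $V_i$ by $V_i\cap\nu_i^\perp$.

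Each step preserves the first property. No step enlarges $H_i^\circ\cup V_i$, so a vector $e$ satisfying the new premise of the second property belongs to the old $\Pi_V$. In steps 1 and 2, it follows directly that $e$ belongs to the new $\Pi_V$. In step 3, the numbers $\langle\nu_i,R_ie\rangle$ are nonnegative and have a nonpositive sum, so they all vanish, with the same conclusion.

The sum of the dimensions decreases, so we reach a reduced family. By hypothesis, the minimum of $\langle a,e\rangle$ over $e\in\Pi_V$ subject to $R_ie\in Q_i$ is zero, and $e^\circ$ is a Slater point. Lagrange duality gives $\nu_i\in V_i$, nonnegative on $Q_i$, with $\langle a,e\rangle\ge\sum_i\langle\nu_i,R_ie\rangle$ on $\Pi_V$. The sets

$$H_i:=H_i^\circ\cup\{z\in V_i\mid\langle\nu_i,z\rangle\ge0\}$$

contain $S_i$ and satisfy (8). The successive nonzero normals used for agent $i$ are orthogonal. Normalizing them and completing them to a basis shows that $H_i$ is a flag set. ∎

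### F. Proof of Lemma 5

For $z=(v,v^*)$, put $G_i(z):=h_i(v)-\kappa(z)/2$. The increment of the Lagrangian at $(\bar{\boldsymbol x},\bar\lambda)$ is

$$L(\boldsymbol e):=\textstyle\sum_ih_i(e_i)+\frac12\langle\boldsymbol e,\boldsymbol C\boldsymbol e\rangle=\sum_iG_i(R_i\boldsymbol e).$$

It is convex and nonnegative. Moreover, $\boldsymbol e\in\mathcal D$ if and only if $\boldsymbol e\in\Pi$ and $L(t\boldsymbol e)=0$ for all small $t\ge0$.

*Part (i).* Rescale $\boldsymbol e$ so that $L(t\boldsymbol e)=0$ on $[0,1]$, and write $z_i=R_i\boldsymbol e=(e_i,e_i^*)$. Since $t\boldsymbol e$ minimizes $L$, we have $te_i^*\in\partial h_i(te_i)$. Integration gives $h_i(te_i)=t^2\kappa(z_i)/2$ for all $i$. Hence, for $t\in[0,1]$ and a constant $\gamma$,

$$L(y,t\boldsymbol e_{-i})=h_i(y)-t\langle e_i^*,y\rangle+\gamma t^2 .$$

Setting $y=te_i$ gives $\gamma=\kappa(z_i)/2$. Thus $\Phi_{i,z_i}$ is convex on $\mathbb R^n\times[0,1]$. A shift in $t$ changes it by an affine function, so it is convex on every strip of width one, and therefore everywhere.

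*Part (ii), step 1: for $z\in Q_i$, we have $G_i(tz)\le O(t^3)$ as $t\downarrow0$.* Write $z=(v,v^*)$ as a finite sum $\sum_\alpha c_\alpha z^\alpha$, with $c_\alpha\ge0$ and $z^\alpha=(v^\alpha,v^{\alpha*})\in S_i\cap V_i$. Scale the generators so that $G_i(tz^\alpha)=0$ on $[0,1]$. Then $\Phi_{i,z^\alpha}(v^\alpha,1)=0$. For $0\le\tau\le\frac12$, apply the convexity of $\Phi_{i,z^\alpha}$ to

$$(y+\tau v^\alpha,\tau)=(1-2\tau)(y,0)+\tau(2y,0)+\tau(v^\alpha,1).$$

Since $h_i\ge0$, this yields

$$h_i(y+\tau v^\alpha)\le h_i(y)+\tau\langle v^{\alpha*},y\rangle+\tfrac{\tau^2}2\kappa(z^\alpha)+\tau h_i(2y).$$

Take $\tau=tc_\alpha$ and $y=t\sum_{\beta<\alpha}c_\beta v^\beta$. The function $h_i$ is convex, and it is quadratic near the origin along each generator, so $h_i(2y)=O(t^2)$. Summing over $\alpha$ gives

$$h_i(tv)\le t^2\Big(\tfrac12\sum_\alpha c_\alpha^2\kappa(z^\alpha)+\sum_{\beta<\alpha}c_\alpha c_\beta\langle v^{\alpha*},v^\beta\rangle\Big)+O(t^3).$$

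The same bound holds with the generators in reverse order. The average of the two bounds is $t^2\kappa(z)/2+O(t^3)$, as claimed.

Since $L\ge0$, these upper bounds also give lower bounds:

$$R_j\boldsymbol e\in Q_j\ \ \forall j\quad\Longrightarrow\quad|G_j(tR_j\boldsymbol e)|=O(t^3)\ \ \forall j. \tag{11}$$

*Step 2: $G_i$ is convex on $V_i$.* Its domain is convex, and it is continuous there. Let $z=(v,v^*)$ be an interior point of a segment in $V_i\cap\operatorname{dom}G_i$ with direction $w$. Since the family is reduced, $w=R_i\boldsymbol e'$ for some $\boldsymbol e'\in\operatorname{span}\Pi_V$. After scaling $w$ and $\boldsymbol e'$ down, we have $R_j(\boldsymbol e^\circ\pm\boldsymbol e')\in Q_j$ for all $j$.

Consider the second difference of $L$ at the point $(v,t\boldsymbol e^\circ_{-i})$ with step $t\boldsymbol e'$. It is nonnegative. The second difference of the quadratic form $\kappa$ does not depend on the base point. Agent $i$ therefore contributes the second difference of $G_i$ at $z$ with step $tw$. Each agent $j\ne i$ contributes that of $G_j$ at $tR_j\boldsymbol e^\circ$ with step $tR_j\boldsymbol e'$, which is $O(t^3)$ by (11). Consequently,

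$$\liminf_{t\downarrow0}\ t^{-2}\big(G_i(z+tw)-2G_i(z)+G_i(z-tw)\big)\ge0.$$

A continuous function of a real variable $s$ with this property at every interior point is convex. This is Schwarz's criterion: after adding $\varepsilon s^2$ and subtracting any affine function, it cannot have an interior maximum.

*Step 3.* For $z\in Q_i$ and small $t$, the point $tz$ is a convex combination of the origin and the $z^\alpha$, where $G_i$ vanishes. Step 2 gives $G_i(tz)\le0$. For $\boldsymbol e$ as in the statement, it follows that $L(t\boldsymbol e)\le0$ for small $t$. Hence $\boldsymbol e\in\mathcal D$. ∎

### G. Proof of Theorem 2

To treat the multipliers, define

$$S_i':=\operatorname{cone}\partial h_i(0),\qquad R_i':=-A_i^\top,\qquad\Pi':=\operatorname{cone}\{\lambda-\bar\lambda\mid0\le\lambda\perp b-\boldsymbol A\bar{\boldsymbol x}\}.$$

The cones $S_i'$ and $\Pi'$ are generated by convex sets containing the origin. They are therefore convex, and (1) gives

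$$\operatorname{cone}(\Lambda^\star-\bar\lambda)=\{\eta\in\Pi'\mid R_i'\eta\in S_i'\ \forall i\}. \tag{12}$$

The message on link $i$ is $(\bar x_i,\bar s_i,H_i,H_i')$, where $H_i\subseteq\mathbb R^{2n}$ and $H_i'\subseteq\mathbb R^n$ are flag sets. The tests are as follows.

- Agent $i$ checks that $\bar x_i$ is its strategy, that it is a best response to $\bar s_i$, and that $S_i\subseteq H_i$ and $S_i'\subseteq H_i'$.
- The aggregator checks the definition of each $\bar s_i$ and the complementarity condition in (1). It also checks (8) for $(\Pi,R_i,H_i)$ with $a=\nabla_{\boldsymbol x}\phi(\bar{\boldsymbol\omega})$, and for $(\Pi',R_i',H_i')$ with $a=\nabla_\lambda\phi(\bar{\boldsymbol\omega})$.

The feasible set of (2) is a product. Thus a solution $\bar{\boldsymbol\omega}$ of (1) is optimal exactly when these two partial gradients are nonnegative on $\mathcal D$ and on the cone (12), respectively. Lemma 5(i) and (12) show that every steady state is optimal.

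Conversely, let $\bar{\boldsymbol\omega}$ be optimal. The hypothesis of Lemma 4 holds for the primal cones by Lemma 5(ii). It holds for the dual cones by (12) and the convexity of $S_i'$. The required flag sets therefore exist.

All tests are first-order formulas, so the protocol is regular. By (F3), its dimension is

$$2n+n(2n-1)+\tfrac12n(n-1)=\tfrac12(5n^2+n).$$

The lower bound is Theorem 1(iii) with $d=n-1$ and $\phi=\frac12\|\boldsymbol x\|^2$. ∎
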